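# One block SRHT embeds every reweighting of the processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block subsampled randomized Hadamard transform (block SRHT) sketches a matrix stored on $p$ processors by adding $p$ local sketches. We ask whether the sum remains accurate when processors are dropped or reweighted after the random matrix has been revealed. We prove that it does. For a matrix with $d$ columns, a single draw with $O(p+d\log d)$ rows is a subspace embedding for all real weights at once. The bound does not depend on the ambient dimension or on the conditioning of the data. It is optimal up to a constant when each processor holds at least $d$ rows. For the same guarantee, the standard SRHT needs $\Omega(p\log p)$ rows, and every sketch with $s$ nonzero entries per column needs $\Omega(pd/s)$ rows.

## 1 Introduction

Sketching replaces a tall matrix by a few random linear combinations of its rows [1]. A random matrix $\Omega\in\mathbb R^{l\times n}$ is an $(\varepsilon,\delta,d)$ oblivious subspace embedding (OSE) if, on any fixed $d$-dimensional subspace, it preserves all squared norms within a factor $1\pm\varepsilon$ with probability at least $1-\delta$.

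On a distributed machine, the data $V\in\mathbb R^{n\times d}$ is split into row blocks $V_1,\dots,V_p$ of height $r=n/p$. Processor $i$ computes a local sketch $\Omega_iV_i$, and a reduction adds the results. Balabanov, Beaupère, Grigori and Lederer [2] designed the block SRHT for this setting and proved that it is an OSE.

A reduction can equally well return $\sum_i w_i\Omega_iV_i$. Weights in $\{0,1\}$ describe processors that drop out or are rejected as outliers. General weights arise when the data sources have unequal reliability. If $w$ is independent of $\Omega$, the OSE property applies. It does not apply if $w$ is computed from earlier reductions, or is chosen by someone who knows the random seeds. Those situations call for the following property.

**Definition 1.1.** A random matrix $\Omega=[\Omega_1\ \cdots\ \Omega_p]$ is an $(\varepsilon,\delta,d)$ *all-weights OSE* if, for every fixed $V\in\mathbb R^{n\times d}$, with probability at least $1-\delta$,

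$$
\forall w\in\mathbb R^p,\ \forall x\in\mathbb R^d,\qquad
\Big|\,\Big\|\sum_i w_i\Omega_iV_ix\Big\|^2-\sum_i w_i^2\|V_ix\|^2\Big|\le\varepsilon\sum_i w_i^2\|V_ix\|^2 . \tag{1.1}
$$

How many rows does the block SRHT need to be an all-weights OSE?

Section 2 states the answer, and Section 3 applies it to regression and low-rank approximation. Section 4 proves optimality and compares other embeddings. The main proof is in Section 5, and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $C,c$ are positive absolute constants that may change from line to line.

### Contributions

For fixed $\varepsilon$ and $\delta$ we prove that $O(p+d\log d)$ rows suffice, and that this order is necessary when $r\ge d$. The term $d\log d$ is already needed for a single subspace. Uniformity over the weights therefore costs only a constant factor as long as $p=O(d\log d)$. To our knowledge this question has not been studied before.

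Two bounds follow from [2]. Embedding the direct sum of the local ranges takes $O((pd+\log n)\log pd)$ rows. A union bound, which covers only weights in $\{0,1\}$, takes $O((d+p+\log n)(p+\log d))$ rows.

The closest stronger results concern embeddings of general sets. By Lemma 5.1, the normalized vectors in (1.1) have squared Gaussian width $O(p+d)$, so a dense Gaussian matrix needs $O(p+d)$ rows [3]. For the standard SRHT, the theorem of Oymak, Recht and Soltanolkotabi [4] then gives $O((p+d)\log^4n)$ rows. The refinements surveyed by Sun and Xu [5] retain three logarithmic factors. Their own bound is $O((p+d)\log^4(p+d))$, with three global Hadamard transforms. The route of [4] is also open to the block SRHT, but it passes through restricted isometries for sparse vectors, where extra logarithms are unavoidable [6]. Our bound has no logarithm on $p$, only the necessary one on $d$, and no dependence on $n$.

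Optimal OSEs for a single subspace have recently been obtained from sparse matrices [7], from the rerandomized SRHT [8], and from block transforms followed by hashing [9]. Those results do not address (1.1), and we show that sparse matrices lose a polynomial factor there.

The main new step of the proof is a sequential correction of the random signs (Section 5.4). It combines all scales of block norms without paying for their number. The other tools are credited where they are used.

## 2 Block SRHT with arbitrary weights

Let $r$ be a power of two and let $H$ be the orthogonal $r\times r$ Walsh–Hadamard matrix. The block SRHT of [2] is

$$
\Omega=[\Omega_1\ \cdots\ \Omega_p],\qquad \Omega_i=\sqrt{r/l}\;\widetilde D_iRHD_i . \tag{2.1}
$$

The matrix $R$ samples $l$ rows uniformly with replacement and is shared by all blocks. The diagonal matrices $D_i$ and $\widetilde D_i$ hold Rademacher variables, which we call the *inner* and *outer* signs. All signs and samples are independent.

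**Theorem 2.1 (Main Theorem).** Let $0<\varepsilon,\delta<1$. If

$$
l\ \ge\ C\varepsilon^{-2}\Big(p+\big(d+\log\tfrac1{\varepsilon\delta}\big)\log\tfrac{2d}{\varepsilon\delta}\Big),
$$

then the block SRHT is an $(\varepsilon,\delta,d)$ all-weights OSE.

For $\varepsilon,\delta\ge d^{-O(1)}$ the bound is $O(\varepsilon^{-2}(p+d\log d))$. The blocks $V_i$ may be singular or arbitrarily ill-conditioned, and the weights may have any signs and magnitudes. The proof is postponed to Section 5.

## 3 Regression and low-rank approximation for all weights

Let $V_w$ be the matrix with blocks $w_iV_i$. The weighted reduction returns $Y_w=\Omega V_w$. Write $[\![M]\!]_k$ for a rank-$k$ truncated SVD of $M$, and put $\kappa=\sqrt{(1+\varepsilon)/(1-\varepsilon)}$.

**Corollary 3.1.** Suppose that (1.1) holds.

(a) Let $\mathcal C\subseteq\mathbb R^p\times\mathbb R^d$ be any set, possibly depending on $\Omega$. If $(\hat w,\hat x)$ minimizes $\|Y_wx\|$ over $\mathcal C$, then $\|V_{\hat w}\hat x\|\le\kappa\inf_{\mathcal C}\|V_wx\|$.

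(b) For any $w$ and $k$, let $P$ project onto $k$ leading right singular vectors of $Y_w$. Then, in every unitarily invariant norm,

$$
|||V_w-V_wP|||\le\kappa\,|||V_w-[\![V_w]\!]_k||| .
$$

*Proof.* For (a), apply (1.1) to the minimizer and to any competitor. For (b), the min–max principle shows that the singular values of $Y_wM$ and $V_wM$ agree within factors $\sqrt{1\pm\varepsilon}$ for every $M$. Use this with $M=I-P$ and with $M=I$. ∎

With $V=[A\ \,b]$ and the last entry of $x$ fixed to $-1$, part (a) covers least squares with block weights estimated from the sketch. It also covers trimmed least squares, where the processors to discard are among the unknowns.

## 4 Optimality and comparison with other embeddings

In this section $r\ge d$. The second example in the next proof is the usual coupon-collector example for the SRHT [10].

**Proposition 4.1.** Let $\max(p,d)\ge C$ and $0<\varepsilon<1$. If the block SRHT is an $(\varepsilon,\frac12,d)$ all-weights OSE, then $l\ge c\,\varepsilon^{-2}(p+d\log d)$.

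*Proof.* It suffices to obtain each term when its parameter is large.

Take $V_i=e_1e_1^T$ for all $i$. Then (1.1) says that $\|G^TG-I\|\le\varepsilon$, where $G$ is an $l\times p$ matrix with independent entries $\pm l^{-1/2}$. The first column of $G^TG-I$ contains $p-1$ independent averages of $l$ signs. By the Paley–Zygmund inequality, each has square at least $1/(2l)$ with probability at least $1/12$. For large $p$, at least $p/20$ of them do so with probability greater than $\frac12$. Hence $\varepsilon^2\ge p/(40l)$.

Next let $h$ be the largest power of two not exceeding $d$. Let $V_1$ span the first $h$ coordinates, and let the other blocks vanish. Up to scaling, the first $h$ columns of $H$ consist of the rows of the $h\times h$ Hadamard matrix, each repeated $r/h$ times. The squared singular values of $\Omega$ on this subspace are therefore $N_k/\lambda$. Here $\lambda=l/h$, and $N_1,\dots,N_h$ are the loads of $h$ bins receiving $l$ uniform balls.

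Injectivity forces $\lambda\ge1$. For $h\ge4$ and a standard normal variable $g$, Slud's binomial inequality [11] gives

$$
\mathbb P\big(N_k>(1+\varepsilon)\lambda\big)\ge\mathbb P\big(g\ge2\varepsilon\sqrt\lambda+2\big)\ge c\,e^{-C\varepsilon^2\lambda}.
$$

The loads are negatively associated. Thus (1.1) has probability at most $\exp(-ch\,e^{-C\varepsilon^2\lambda})$, which forces $\varepsilon^2\lambda\ge c\log h$ for large $h$. ∎

The next proposition shows that Theorem 2.1 does not follow from the OSE property alone. Part (a) adapts the sparsity lower bound for restricted isometries due to Chandar; see [12].

**Proposition 4.2.**

(a) For every $s\ge1$ there is a $V$ such that any matrix with at most $s$ nonzeros per column that satisfies (1.1) with $\varepsilon=\frac12$ has $l\ge\frac p6\lfloor\frac d{6s+1}\rfloor$ rows.

(b) If all blocks in (2.1) share the same inner signs, an all-weights OSE needs $l\ge pd/(1+\varepsilon)$.

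(c) Let $p\ge C$ be a power of two. If the standard SRHT, sampled with replacement, is an $(\varepsilon,\frac12,1)$ all-weights OSE, then $l\ge c\,\varepsilon^{-2}p\log p$.

*Proof.* (a) Put $t=\lfloor d/(6s+1)\rfloor$. Fill the first $t$ rows of the blocks with the rows of a $pt\times d$ Vandermonde matrix with distinct nodes, and set all other rows to zero. The nonzero rows of any $6s+1$ blocks are linearly independent. So every vector supported on at most $6s+1$ of these $pt$ coordinates has the form $V_wx$.

Consider the corresponding $pt$ columns of the sketch, and call an entry *large* if its square is at least $1/(4s)$. Each column has squared norm at least $\frac12$, to which its large entries contribute at least $\frac14$. Any $6s+1$ or fewer entries of one row have squares summing to at most $\frac32$. A row therefore has at most $6s$ large entries, and these contribute at most $\frac32$. Hence $pt/4\le3l/2$.

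(b) Let every $V_i$ consist of the first $d$ columns of the identity. Choose sign vectors $w$ and $x$ to match the first row of $\Omega$. Then $\|V_wx\|^2=pd$, while $(\Omega V_wx)_1^2=(pd)^2/l$.

(c) Take $V_i=e_1$. The Hadamard matrix of order $n$ is the Kronecker product of those of orders $p$ and $r$. The second example of Proposition 4.1 thus applies with $h=p$. ∎

## 5 Proof of the main theorem

A net over the weights followed by a union bound cannot prove the theorem. In the second example of Proposition 4.1, a bin stays empty with probability $e^{-O(l/d)}$. A failure probability of $e^{-p}$ for one weight vector would thus already cost $\Omega(pd)$ rows.

Instead we first fix $R$ and the inner signs. We then sort the blocks of a vector by norm and split them into groups of sizes $1,2,4,\dots$, in the spirit of [13]. Large groups are easy to handle. Treating the small groups one by one would lose a logarithm. To avoid this, we move their outer signs to a nearby array for which the interactions between groups are no larger than average. We then pay for all the moves together.

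Put

$$
L=\log\frac l\delta,\qquad \eta^2=\frac{p+(d+L)L}{l}.
$$

We prove that, when $\eta$ is below a small absolute constant, (1.1) holds with $C\eta$ in place of $\varepsilon$, with probability at least $1-\delta$. In particular we may assume $l\ge100\max(p,d)$.

This implies the theorem. Indeed, put $\Lambda=\log\frac{2d}{\varepsilon\delta}$ and write $l=K\varepsilon^{-2}(p+(d+\Lambda)\Lambda)$, where $K$ is large by hypothesis. Then $L\le\log K+C\Lambda+\log(1+p/d)$. Since $d\log(1+p/d)\le p$ and $\log^2(1+p)\le p$, we get $\eta^2\le C\varepsilon^2(\log K)^2/K$.

**Notation.** For $z\in\mathbb R^n$, let $z_i$ be its $i$-th block, and let $z_S$ be $z$ with the blocks outside $S$ set to zero. Put $\|z\|_{\max}=\max_i\|z_i\|$ and

$$
T=\{V_wx: w\in\mathbb R^p,\ x\in\mathbb R^d\},\qquad T_S=\{z_S:z\in T\}.
$$

These sets are closed under rescaling individual blocks.

Let $\Theta_i=\sqrt{r/l}\,RHD_i$, with rows $\theta_{1i},\dots,\theta_{li}$. For each $j$, the vector $\sqrt l\,(\theta_{j1},\dots,\theta_{jp})$ is a Rademacher vector in $\mathbb R^n$. For an array $\zeta\in\mathbb R^{l\times p}$ define

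$$
(\Omega_\zeta z)_j=\sum_i\zeta_{ji}\langle\theta_{ji},z_i\rangle .
$$

Then $\Omega=\Omega_\xi$, where $\xi$ is the array of outer signs. We write $\xi_J$ for its columns in $J$. Arrays given on only some columns are extended by zero.

### 5.1 Auxiliary results

We use two standard facts about a Rademacher vector $\xi$. For every matrix $M$ and $\tau\ge0$,

$$
\mathbb P\big(\|M\xi\|>\|M\|_{\mathrm F}+\tau\|M\|\big)\le e^{-\tau^2/8}; \tag{5.1}
$$

see [10]. For every closed convex set $\mathcal K$ with $\mathbb P(\xi\in\mathcal K)\ge\frac12$, Talagrand's inequality [14] gives

$$
\mathbb P\big(\operatorname{dist}(\xi,\mathcal K)>\tau\big)\le2e^{-\tau^2/16}. \tag{5.2}
$$

The first lemma is Dudley's entropy argument for VC classes [15], combined with Warren's theorem [16]. That theorem states that $h\ge k$ polynomials of degree at most $q$ in $k$ variables realize at most $(4eqh/k)^k$ sign vectors in $\{\pm1\}^h$.

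**Lemma 5.1.** Let $f:\mathbb R^k\to\mathbb R^N$ be a polynomial map of degree at most $q$, and let $\Sigma=\{f(a)/\|f(a)\|:f(a)\neq0\}$.

(a) For $0<\rho\le1$, every $\rho$-separated subset of $\Sigma$ has at most $(Cq/\rho)^{2k}$ points.

(b) If $q\le4$ and $\xi$ is a Rademacher vector, then with probability at least $1-e^{-\tau}$,

$$
|\langle\xi,f(a)\rangle|\le C\sqrt{k+\tau}\,\|f(a)\|\quad\text{for all }a.
$$

*Proof.* Take $M$ points of $\Sigma$ that are $\rho$-separated. A uniformly random hyperplane through the origin strictly separates any given two with probability at least $\rho/\pi$. So some family of $h=\max(k,\lceil2\pi\rho^{-1}\log M\rceil)$ hyperplanes gives all the points distinct sign vectors. By Warren's theorem, $y=M^{1/k}$ satisfies

$$
y\le4eq(1+2\pi\rho^{-1}\log y)\le Cq\rho^{-1}\sqrt y.
$$

This proves (a). Part (b) follows from the tail form of Dudley's entropy integral [17, Section 8.1]. ∎

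With $(\log 2d)^{3/2}$ in place of $(\log 2d)^{1/2}$, the next inequality follows from Bandeira, Boedihardjo and van Handel [18]. We need the smaller exponent. The proof uses creation and annihilation operators, an approach to matrix concentration developed in [19], and we claim no novelty for it.

**Lemma 5.2.** For finitely many matrices $A_a\in\mathbb R^{d\times d}$, put

$$
\sigma^2=\max\Big(\Big\|\sum_aA_aA_a^T\Big\|,\Big\|\sum_aA_a^TA_a\Big\|\Big),\qquad
v^2=\sup_{\|M\|_{\mathrm F}=1}\sum_a\langle A_a,M\rangle^2 .
$$

Then $\mathbb E\|\sum_a\xi_aA_a\|\le C(\sigma+v\sqrt{\log2d})$.

*Proof.* At the cost of constants, we may replace the signs by standard Gaussians $g_a$ and the $A_a$ by their symmetric dilations of size $2d$.

We first show that, for any vectors $u_a$,

$$
\sum_{a,b}\langle A_au_b,A_bu_a\rangle\le v^2\sum_a\|u_a\|^2. \tag{5.3}
$$

Both sides are unchanged when the same orthogonal transformation acts on the index of $(A_a)$ and of $(u_a)$. So we may assume $u_a=s_af_a$, where $s_a\ge0$ and the $f_a$ are pairwise orthogonal of norm $0$ or $1$. Since $\|A_a\|_{\mathrm F}\le v$, the left side is at most

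$$
\sum_{a,b}s_a\|A_af_b\|\,s_b\|A_bf_a\|\le\sum_{a,b}s_a^2\|A_af_b\|^2\le v^2\sum_as_a^2 .
$$

Now consider vector-valued polynomials $\psi(g)$ with the Gaussian $L^2$ norm. Multiplication by $X=\sum_a g_aA_a$ equals $\mathcal A+\mathcal A^*$, where $\mathcal A=\sum_a A_a\partial_a$ and $\partial_a^*=g_a-\partial_a$. We have $\partial_a\partial_b^*=\delta_{ab}+\partial_b^*\partial_a$. If $\psi$ has degree at most $q$, its Hermite expansion gives $\sum_a\|\partial_a\psi\|^2\le q\|\psi\|^2$. Hence, by (5.3),

$$
\|\mathcal A^*\psi\|^2=\sum_a\|A_a\psi\|^2+\sum_{a,b}\langle A_a\partial_b\psi,A_b\partial_a\psi\rangle\le(\sigma^2+qv^2)\|\psi\|^2 .
$$

By duality the same bound holds for $\mathcal A$. Applying $X$ to each constant coordinate vector $q$ times gives $\mathbb E\operatorname{tr}X^{2q}\le2d\,(4\sigma^2+4qv^2)^q$. Take $q=\lceil\log2d\rceil$. ∎

The third lemma is a block form of the Kiefer–Wolfowitz theorem on optimal designs [20].

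**Lemma 5.3.** Let $F\subseteq\mathbb R^n$ be a subspace of dimension at most $d$, supported on at most $m$ blocks. There is a matrix $W=W(F,m)\in\mathbb R^{n\times d}$ with range $F$ such that

$$
\|W\|\le1,\qquad\|W_i\|_{\mathrm F}^2\le d/m\quad\text{for every row block }W_i,
$$

and every $z\in F$ equals $Wx$ for some $x$ with $\|x\|^2\le2m\|z\|_{\max}^2$.

*Proof.* Assume $F\ne\{0\}$, and let $B$ be an orthonormal basis of $F$. Choose a probability vector $\lambda$ that maximizes the determinant of $M=\sum_i\lambda_iB_i^TB_i$. Differentiating towards the $i$-th vertex of the simplex gives $\operatorname{tr}(M^{-1}B_i^TB_i)\le d$.

Take $W=B(I+mM)^{-1/2}$, padded with zero columns. It satisfies both displayed bounds. For $z=By$, the vector $x=(I+mM)^{1/2}y$ has squared norm $\|z\|^2+m\sum_i\lambda_i\|z_i\|^2\le2m\|z\|_{\max}^2$. ∎

We say that $z$ is *near* a subspace $E$ if $\operatorname{dist}(z,E)\le l^{-2}\|z\|$.

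**Lemma 5.4.** For each $S$ there is a family $\mathcal N_S$ of at most $e^{C|S|L}$ subspaces, contained in $T_S$ and of dimension at most $d$, such that every $z\in T_S$ is near one of them.

*Proof.* If $T_S=\{0\}$, take the zero subspace. Otherwise let $B$ be a basis of $\{(Vx)_S:x\in\mathbb R^d\}$, with $d'\le d$ columns. For $w$ with support exactly $S$, the matrix $B_w$ with blocks $w_iB_i$ has full column rank. Let $P_w$ be the orthogonal projector onto its range.

The map $w\mapsto B_w\operatorname{adj}(B_w^TB_w)B_w^T$ is a polynomial of degree at most $2d$ in $|S|$ variables. Normalized in the Frobenius norm, its value is $P_w/\sqrt{d'}$. By Lemma 5.1(a), the set of these projectors contains an $l^{-2}$-net of size at most $(Cd^{3/2}l^2)^{2|S|}$. Take the ranges of the projectors in this net. The conclusion holds on the union of the ranges of all $P_w$. This union is dense in $T_S$ and the net is finite, so it holds on $T_S$. ∎

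### 5.2 Fixing the sampling matrix and the inner signs

For $1\le m\le p$ put $d_m=d+L+m\log(ep/m)$.

**Proposition 5.5.** With probability at least $1-\delta/2$, the following hold for all $i\le p$, $j\le l$, $m\le p$ and $|S|\le m$:

$$
\big|\|\Theta_iy\|^2-\|y\|^2\big|\le C\eta\|y\|^2\qquad\text{for }y\in\operatorname{range}V_i, \tag{5.4}
$$

$$
\sum_{i:\,z_i\neq0}\frac{\langle\theta_{ji},z_i\rangle^2}{\|z_i\|^2}\le\frac{Cd_m}l\qquad\text{for }z\in T_S, \tag{5.5}
$$

$$
\sum_i\langle\theta_{ji},W_ix\rangle^2\le\frac{C(d/m+mL)}l\|x\|^2\qquad\text{for }W=W(F,m),\ F\in\mathcal N_S,\ x\in\mathbb R^d. \tag{5.6}
$$

*Proof.* Recall that $e^{-L}=\delta/l$, and that there are at most $(ep/m)^m$ sets of size at most $m$.

For (5.4), let $B$ be an orthonormal basis of $\operatorname{range}V_i$, and put $y_k=\sqrt r\,B^TD_iH^Te_k$. Then $r^{-1}\sum_ky_ky_k^T=I$. Call $k$ *bad* if $\|y_k\|^2>C(d+L)$. By (5.1), a large enough $C$ gives

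$$
\mathbb E\big[\|y_k\|^2\mathbf 1_{\{k\text{ bad}\}}\big]\le e^{-5L}.
$$

So, except with probability $2e^{-4L}$, no sampled index is bad and $r^{-1}\sum_{k\text{ bad}}\|y_k\|^2\le\eta$. Given $D_i$, the $l$ sampled matrices $l^{-1}y_ky_k^T\mathbf 1_{\{k\text{ not bad}\}}$ are independent and have norm at most $C(d+L)/l$. By the matrix Chernoff inequality [21], their sum is within $C\eta$ of its mean except with probability $e^{-4L}$. Take a union bound over $i$.

For (5.5), apply Lemma 5.1(b) to $(w,x)\mapsto V_wx$, with $w$ supported on $S$ and $\tau=m\log(ep/m)+4L$. After a union bound,

$$
\Big(\sum_i\langle\theta_{ji},z_i\rangle\Big)^2\le \frac{Cd_m}l\|z\|^2\quad\text{for all }z\in T_S.
$$

Optimizing over rescalings of the blocks of $z$ gives (5.5).

For (5.6), fix a unit vector $a\in\mathbb R^S$. The matrix with blocks $a_iW_i$ has norm at most $1$ and squared Frobenius norm at most $d/m$. By (5.1),

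$$
\sqrt l\,\Big\|\sum_ia_iW_i^T\theta_{ji}\Big\|\le\sqrt{d/m}+\tau
$$

except with probability $e^{-\tau^2/8}$. Take $\tau=C\sqrt{mL}$, and use a union bound over a $\frac12$-net of at most $5^m$ vectors $a$ and over $j,m,S,F$. This bounds the norm of the matrix with columns $W_i^T\theta_{ji}$, which is (5.6). ∎

From now on $R$ and the inner signs are fixed so that (5.4)–(5.6) hold. Only $\xi$ is random.

By (5.5) and the Cauchy–Schwarz inequality, every array $\zeta$ satisfies

$$
(\Omega_\zeta z)_j^2\le\frac{Cd_m}l\sum_i\zeta_{ji}^2\|z_i\|^2\qquad(z\in T_S,\ |S|\le m). \tag{5.7}
$$

By (5.4), if all $|\zeta_{ji}|\le1$ and all $z_i\in\operatorname{range}V_i$, then

$$
\|\Omega_\zeta z\|\le2\sqrt p\,\|z\|. \tag{5.8}
$$

### 5.3 Interaction between two groups of blocks

Put $m_*=(d+L)/L$. Note that $d_m\le C(d+L)$ for $m\le2m_*$. For powers of two $m\le p$, define

$$
\eta_m^2=\begin{cases}(d+L+dL/m+mL^2)/l,&m\le m_*,\\[2pt] d_m^2/(ml),&m>m_*.\end{cases}
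$$

There are at most $CL$ such $m$. Summing over them, we have

$$
\sum_{m\le m_*}mL^2\le2(d+L)L,\qquad\sum_{m>m_*}\frac{(d+L)^2}m\le2(d+L)L,\qquad\sum_{m\le p}m\log^2\frac{ep}m\le Cp.
$$

Therefore

$$
\sum_m\eta_m^2\le C\eta^2. \tag{5.9}
$$

**Proposition 5.6.** Let $m\le\min(m_*,p)$ be a power of two, and let $S,J$ be disjoint sets of size at most $m$. Fix $E\in\mathcal N_S$, $F\in\mathcal N_J$ and $\zeta\in[-1,1]^{l\times S}$. There is a closed convex set $\mathcal K\subseteq[-1,1]^{l\times J}$ with $\mathbb P(\xi_J\in\mathcal K)\ge\frac12$ such that

$$
|\langle\Omega_\zeta y,\Omega_{\zeta'}z\rangle|\le C\eta_m\big(\|y\|+\|\Omega_\zeta y\|\big)\sqrt m\,\|z\|_{\max} \tag{5.10}
$$

for all $\zeta'\in\mathcal K$, all $y\in T_S$ near $E$, and all $z\in T_J$ near $F$.

*Proof.* Let $B$ be a basis of $E$ that is orthonormal for the quadratic form $\|y\|^2+\|\Omega_\zeta y\|^2$, padded with zeros to $d$ columns. Put $U=\Omega_\zeta B$, so that $\|B\|\le1$ and $\|U\|\le1$. By (5.7), the rows $u_j$ of $U$ satisfy $\|u_j\|^2\le\mu:=C(d+L)/l$.

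Let $W=W(F,m)$ and $h_{ji}=W_i^T\theta_{ji}$. Then

$$
U^T\Omega_{\xi_J}W=\sum_{j\le l,\ i\in J}\xi_{ji}\,u_jh_{ji}^T .
$$

We bound the parameters of Lemma 5.2 for this series. By (5.4),

$$
\sum_{j,i}h_{ji}h_{ji}^T=\sum_iW_i^T\Theta_i^T\Theta_iW_i\preceq2I.
$$

The sum $\sum_i\|h_{ji}\|^2$ is the expected squared norm of row $j$ of $\Omega_{\xi_J}W$, so it is at most $\mu$ by (5.7). These two bounds give $\sigma^2\le2\mu$. For $\|M\|_{\mathrm F}=1$, inequality (5.6) gives

$$
\sum_{j,i}(u_j^TMh_{ji})^2\le\frac{C(d/m+mL)}l\sum_j\|M^Tu_j\|^2\le\frac{C(d/m+mL)}l ,
$$

which bounds $v^2$. Since $\log 2d\le L$, Lemma 5.2 yields $\mathbb E\|U^T\Omega_{\xi_J}W\|\le C_1\eta_m$.

Define

$$
\mathcal K=\{\zeta'\in[-1,1]^{l\times J}:\|U^T\Omega_{\zeta'}W\|\le2C_1\eta_m\}.
$$

By Markov's inequality it contains $\xi_J$ with probability at least $\frac12$. Lemma 5.3 gives (5.10) for $y\in E$ and $z\in F$.

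If $y,z$ are only near $E,F$, replace them by their orthogonal projections onto these subspaces. By (5.8), the right side of (5.10) grows by at most a constant factor. The left side changes by at most $8pl^{-2}\|y\|\|z\|$. This is absorbed because $\eta_m\ge l^{-1/2}$ and $\|z\|\le\sqrt m\|z\|_{\max}$. ∎

**Proposition 5.7.** With probability at least $1-\delta/4$, the following hold for all powers of two $m\le p$, all disjoint $S,J$ of size at most $m$, and all $y\in T_S$, $z\in T_J$:

$$
|\langle\Omega y,\Omega z\rangle|\le C\big(\|y\|+\|\Omega y\|\big)\sqrt m\,\|z\|_{\max}\cdot\begin{cases}\eta,&m\le m_*,\\ \eta_m,&m>m_*,\end{cases} \tag{5.11}
$$

$$
\big|\|\Omega z\|^2-\|z\|^2\big|\le C\eta\,m\|z\|_{\max}^2 . \tag{5.12}
$$

*Proof.* Let $m\le m_*$. Condition on $\xi_S$ and apply Proposition 5.6 with $\zeta=\xi_S$. There are at most $e^{CmL}$ choices of $(S,J,E,F)$. By (5.2), except with probability $e^{-4L}$, each of them admits a decomposition $\xi_J=\zeta'+\Delta$ with $\zeta'\in\mathcal K$ and $\|\Delta\|_{\mathrm F}^2\le CmL$. By (5.7), $\|\Omega_\Delta z\|\le C\eta\sqrt m\|z\|_{\max}$. Together with (5.9) and (5.10), this proves (5.11).

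Let $m>m_*$, and again condition on $\xi_S$. We have

$$
\langle\Omega y,\Omega z\rangle=\sum_{j\le l,\ i\in J}\xi_{ji}\,(\Omega y)_j\langle\theta_{ji},z_i\rangle .
$$

Write $y=V_wx$ and $z=V_{w'}x'$, with $w,w'$ supported on $S,J$. The array of coefficients of the $\xi_{ji}$ is a polynomial of degree at most four in at most $2(m+d)$ variables. By (5.5), its Euclidean norm is at most $C\sqrt{d_m/l}\,\|z\|_{\max}\|\Omega y\|$. Lemma 5.1(b) with $\tau=Cd_m$, and a union bound over $S,J$, give (5.11) except with probability $e^{-4L}$. Finally, take a union bound over $m$.

To deduce (5.12), put $b=\sqrt m\|z\|_{\max}\ge\|z\|$ and $q=\|\Omega z\|^2-\sum_i\|\Theta_iz_i\|^2$. For a uniformly random subset $A$ of $J$,

$$
q=4\,\mathbb E_A\langle\Omega z_A,\Omega z_{J\setminus A}\rangle,\qquad
\mathbb E_A\|\Omega z_A\|^2=\tfrac12\sum_i\|\Theta_iz_i\|^2+\tfrac14q\le b^2+|q|.
$$

By (5.9) and (5.11), $|q|\le C\eta b(b+\sqrt{|q|})$. Hence $|q|\le C\eta b^2$, and (5.4) completes the proof. ∎

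### 5.4 Sequential correction of the outer signs

For small groups, (5.11) has $\eta$ where the summation (5.9) needs $\eta_m$. We now close this gap.

Let $t_*$ be the largest integer with $2^{t_*}\le\min(m_*,p)$. A *history of depth* $t\le t_*$ is a sequence $(J_s,E_s,F_s)_{0\le s\le t}$ in which the $J_s$ are disjoint sets of blocks and

$$
|J_s|\le2^s,\qquad E_s\in\mathcal N_{S_s},\qquad F_s\in\mathcal N_{J_s},\qquad\text{where }S_s=J_0\cup\dots\cup J_{s-1}.
$$

There are at most $e^{C2^tL}$ histories of depth $t$.

For each history define arrays $\zeta^{(s)}\in[-1,1]^{l\times J_s}$ recursively. Apply Proposition 5.6 with $m=2^s$, the sets $S_s,J_s$, the subspaces $E_s,F_s$, and the array $(\zeta^{(0)},\dots,\zeta^{(s-1)})$. Let $\zeta^{(s)}$ be the point of the resulting convex set that is closest to $\xi_{J_s}$.

The array $\zeta^{(s)}$ depends on the history only up to depth $s$. For a fixed history, the convex set at step $s$ is determined by $\xi_{S_s}$, which is independent of $\xi_{J_s}$. So (5.2) and a union bound show that, with probability at least $1-\delta/4$,

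$$
\|\xi_{J_t}-\zeta^{(t)}\|_{\mathrm F}^2\le C2^tL\qquad\text{for every }t\le t_*\text{ and every history of depth }t. \tag{5.13}
$$

Assume that (5.11)–(5.13) hold. The rest of the argument is deterministic, and it uses the following observation twice.

**Lemma 5.8.** Let $v_0,v_1,\dots$ be finitely many vectors, put $v_{<t}=\sum_{s<t}v_s$, and let $\sum_ta_t^2\le1$. Suppose that

$$
\sum_t\big|\|v_t\|^2-a_t^2\big|\le C\eta,\qquad|\langle v_{<t},v_t\rangle|\le\gamma_t(1+\|v_{<t}\|),\qquad\sum_t\gamma_t\le C\eta .
$$

Then $\big|\|\sum_tv_t\|^2-\sum_ta_t^2\big|\le C'\eta$, where $C'$ depends only on $C$.

*Proof.* Let $M$ be the largest norm of a partial sum. Expanding the square shows that the squared norm of each partial sum is within $C\eta+2C\eta(1+M)$ of the corresponding sum of the $a_t^2$. Hence $M^2\le1+3C\eta(1+M)$. So $M$ is bounded, and the claim follows. ∎

*Proof of Theorem 2.1.* Let $z\in T$ be a unit vector, and sort its blocks by decreasing norm. For $2^t\le p$, let $J_t$ contain the blocks of ranks $2^t,\dots,\min(2^{t+1}-1,p)$, and let $S_t=\bigcup_{s<t}J_s$. Put $b_t=2^{t/2}\|z_{J_t}\|_{\max}$. We have $b_0\le1$, and $b_t^2\le2\|z_{J_{t-1}}\|^2$ for $t\ge1$. With (5.9) and the Cauchy–Schwarz inequality, this gives

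$$
\sum_tb_t^2\le3,\qquad\sum_t\eta_{2^t}b_t\le C\eta. \tag{5.14}
$$

*Small groups with corrected signs.* By Lemma 5.4, there is a history of depth $t_*$ with these sets $J_t$ such that each $z_{S_t}$ is near $E_t$ and each $z_{J_t}$ is near $F_t$. Let $\zeta=(\zeta^{(0)},\dots,\zeta^{(t_*)})$ be its array. Put $v_t=\Omega_\zeta z_{J_t}$ and $z'=\sum_{t\le t_*}z_{J_t}$.

By (5.7) and (5.13), $\|v_t-\Omega z_{J_t}\|\le C\eta b_t$. Combined with (5.12), this gives

$$
\big|\|v_t\|^2-\|z_{J_t}\|^2\big|\le C\eta b_t^2.
$$

By construction, $\zeta^{(t)}$ satisfies (5.10), so

$$
|\langle v_{<t},v_t\rangle|\le C\eta_{2^t}b_t(1+\|v_{<t}\|).
$$

Lemma 5.8 and (5.14) now show that $\big|\|\Omega_\zeta z'\|^2-\|z'\|^2\big|\le C\eta$.

*Undoing the correction.* The vector $z'$ belongs to $T$ and has fewer than $2m_*$ nonzero blocks. We can therefore apply (5.7) to all small groups at once. With (5.13), we obtain

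$$
\|\Omega z'-\Omega_\zeta z'\|^2\le\frac{C(d+L)}l\sum_{t\le t_*}\|\xi_{J_t}-\zeta^{(t)}\|_{\mathrm F}^2\,\|z_{J_t}\|_{\max}^2\le\frac{C(d+L)L}l\sum_tb_t^2\le C\eta^2 .
$$

The corrections add in squares, so the number of groups does not enter. It follows that $\big|\|\Omega z'\|^2-\|z'\|^2\big|\le C\eta$.

*Large groups.* Every remaining group has $2^t>m_*$. Apply Lemma 5.8 to the sequence that starts with $\Omega z'$ and continues with $\Omega z_{J_t}$ for $t>t_*$. Its hypotheses follow from the previous step, (5.12), the second case of (5.11), and (5.14). We conclude that $\big|\|\Omega z\|^2-1\big|\le C\eta$.

The events used do not depend on $z$, and together they have probability at least $1-\delta$. By homogeneity this proves (1.1). ∎

## 6 Conclusion

A block SRHT with $O(p+d\log d)$ rows remains a subspace embedding however the processors are dropped or reweighted, even by an adversary who knows the sketch. This order is exact when $r\ge d$. The standard SRHT, sparse embeddings and the variant with shared inner signs all fail to attain it. We have not optimized the absolute constant, and the exact order for $r<d$ remains open.
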